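\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\MM}{\mathrm{M}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\let\emptyset\varnothing

\title{\textbf{Tight Entropy-based Pruning for Learning Bayesian Networks with BIC}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Exact learning of Bayesian networks with the Bayesian Information Criterion (BIC) relies on rules that discard a candidate parent set together with its supersets. The rule of de Campos, Scanagatta, Corani and Zaffalon bounds the contribution of a parent $Y$ to a child $X$ by the smaller of their two conditional entropies. We replace this minimum with the exact worst case over all further parents. It is the value of a small convex program, and for binary variables it is the entropy of $X$ given $X\oplus Y$ and the other current parents. The resulting rule subsumes theirs and, in its general form, also Tian's bound. For variables with boundedly many states, no rule that reads only the counts of the child and its current parents can improve on it by more than a constant factor in the penalty. We exhibit data on which it needs polynomially many steps while the previous rules together need $n^{\Omega(\log n)}$, where $n$ is the number of variables. For binary data with at most $t$ ones per variable, we obtain the tight bound $\log_2t-\log_2\log_2t+O(1)$ on the size of candidate parent sets, whatever the sample size.
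\end{abstract}

\section{Introduction}

A Bayesian network~\cite{pearl} describes a joint distribution by a directed acyclic graph (DAG) on the variables and by one conditional distribution for each variable given its parents. A common way to learn the graph from data is to maximize the \emph{Bayesian Information Criterion} (BIC)~\cite{schwarz}. Exact solvers begin by listing, for every variable, the parent sets that score higher than all of their subsets. Finding even the best such set is LOGSNP-hard~\cite{koivisto}, so the lists are built by enumeration, with pruning rules that tell when the supersets of a set need not be visited.

The first rules for BIC compare the increase in penalty with the entropy left in the child. They are due to Suzuki~\cite{suzuki} and to de Campos and Ji~\cite{campos11}. Tian~\cite{tian} subtracts the part of that entropy which the remaining variables cannot explain; see also~\cite{karan}. De Campos, Scanagatta, Corani and Zaffalon~\cite{campos18} showed that the entropy of the incoming parent may be used in place of that of the child, and conjectured that further bounds for BIC are unlikely outside special cases. Later work has adapted their rule to near-optimal networks~\cite{liao} and has improved pruning for the BDeu score~\cite{correia}. To our knowledge, the bounds of~\cite{tian} and~\cite{campos18} are still the strongest ones for BIC.

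We show that these bounds are extreme members of one family. A member of the family divides a unit of weight among the states of the child and the states of the parent, and the known bounds put all the weight on one side. Every division gives a safe rule (Theorem~\ref{thm:main}), and the best one gives exactly the largest contribution that the parent can make once other parents are added (Theorem~\ref{thm:exact}). As a consequence, we lower the known bound on the number of parents by an unbounded amount on sparse data (Theorem~\ref{thm:sparse}). The new rule can turn a quasi-polynomial enumeration into a polynomial one (Theorem~\ref{thm:sep}). It also leaves little room for improvement: on binary data, no rule that reads the same table of counts can stop the enumeration more than one layer earlier (Theorem~\ref{thm:opt}).

Section~\ref{s:learn} fixes the notation and Section~\ref{s:old} reviews the known rules. The new rules and bounds are derived in Section~\ref{s:new}. Section~\ref{s:comp} compares them with the known rules and with all possible rules of the same kind, and Section~\ref{s:conc} concludes.

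\section{Structure learning of Bayesian networks}\label{s:learn}

We are given $N\geq2$ complete rows of data on a set $\X$ of $n$ categorical variables, each with two or more states. For $S\subseteq\X$, let $\Omega_S$ be the set of joint configurations of $S$ and let $q(S)=|\Omega_S|$, with $q(\emptyset)=1$. We often write $Y$ for $\{Y\}$. The empirical distribution of the data is denoted by $p$. Entropies $\HH$ and mutual informations $\II$ refer to $p$ unless we say otherwise. Logarithms are in base 2, since another base only rescales the score. Sums weighted by probabilities run over the terms of positive probability.

The score of a DAG is the sum of the scores of its variables given their parents. Throughout, we fix a child $X\in\X$. Its score with parent set $\Pi\subseteq\X\setminus X$ is
\[
\BIC(X|\Pi)=-N\cdot\HH(X|\Pi)-\lambda\,q(\Pi),\qquad\text{where }\lambda=\frac{\log N}{2}\,(q(X)-1).
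\]
A set $\Pi$ is \emph{dominated} by a proper subset $S$ if $\BIC(X|S)\geq\BIC(X|\Pi)$. The task is to build the list $L_X$ of the parent sets that are not dominated.

We will often use the unnormalized binary entropy
\[
g(u,v)=(u+v)\log(u+v)-u\log u-v\log v\qquad(u,v\geq0).
\]
It is non-decreasing in each argument, with $g(u,0)=0$ and $g(u,u)=2u$. Because it is concave and positively homogeneous,
\begin{equation}\label{eq:g1}
g(u,v)+g(u',v')\leq g(u+u',v+v')\qquad\text{and}\qquad g(u,v+v')\leq g(u,v)+g(u,v').
\end{equation}
Gibbs' inequality gives, for every $\eta>0$,
\begin{equation}\label{eq:g2}
g(u,v)\leq u\log(1+\eta)+v\log(1+1/\eta).
\end{equation}
Other standard facts about entropy can be found in~\cite{coverthomas}.

\section{Pruning rules}\label{s:old}

All the rules in this paper rest on the following observation.

\begin{Lemma}\label{lem:dom} (\cite{teyssier,campos11}.)
Some optimal DAG gives every variable $X$ a parent set from $L_X$.
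\end{Lemma}

Indeed, replacing a parent set by a subset creates no cycle. Conversely, each $\Pi\in L_X$ is the unique best choice for $X$ under any ordering of the variables in which the predecessors of $X$ are exactly $\Pi$.

The next two lemmas recognize many dominated sets at once. Both will follow from Theorem~\ref{thm:main}.

\begin{Lemma}\label{lem:tian} (Tian~\cite{tian}; see also~\cite{karan}.)
Let $S\subsetneq\Pi\subseteq W\subseteq\X\setminus X$. If
\[
N\cdot\big(\HH(X|S)-\HH(X|W)\big)\leq\lambda\,(q(\Pi)-q(S)),
\]
then every $T$ with $\Pi\subseteq T\subseteq W$ is dominated.
\end{Lemma}

Taking $W=\X\setminus X$ and replacing $\HH(X|W)$ by zero gives the weaker rule of~\cite{suzuki,campos11}. Tian works with a known ordering of the variables and may therefore compare against any set scored so far. We have stated the version that is valid without an ordering.

\begin{Lemma}\label{lem:campos} (Theorem 1 in~\cite{campos18}.)
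Let $\Pi=S\cup Y$ be a parent set for $X$, where $Y\notin S$. If
\[
N\cdot\min\{\HH(X|S),\HH(Y|S)\}\leq\lambda\,(q(\Pi)-q(S)),
\]
then $\Pi$ and all its supersets are dominated.
\end{Lemma}

From this rule, Theorem 3 in~\cite{campos18} deduces that $X$ needs at most
\begin{equation}\label{eq:olddeg}
\max_{Y\neq X}\left\lceil\log\frac{N\cdot\min\{\HH(X),\HH(Y)\}}{\lambda\,(q(Y)-1)}\right\rceil^+
\end{equation}
parents, where $\lceil u\rceil^+=\max\{0,\lceil u\rceil\}$ and $\lceil\log0\rceil^+=0$. This refines the bound $\log N-\log\log N+O(1)$, which holds for all data~\cite{tian}.

\section{Novel pruning rules}\label{s:new}

When further parents $Z$ are present, the parent $Y$ adds $N\cdot\II(X;Y|S\cup Z)$ to the log-likelihood. Lemma~\ref{lem:campos} amounts to a bound on this quantity that does not depend on $Z$. We look for the best such bound, and we allow a set $A$ of parents in place of $Y$.

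Let $S$, $A$ and $R$ be disjoint subsets of $\X\setminus X$ with $A\neq\emptyset$, where $R$ holds the variables that may still be added. Their configurations are written $s$, $y$ and $r$. A \emph{weighting} consists of non-negative numbers $a_{x|s}$ and $b_{y|s}$ such that
\[
\sum_{x\in\Omega_X}a_{x|s}+\sum_{y\in\Omega_A}b_{y|s}=1\qquad\text{for every }s\in\Omega_S.
\]
Minimizing over all weightings, we define
\begin{align}
\MM(X;A|S)&=\min_{a,b}\ \sum_{s,x,y}p(s,x,y)\log\frac{1}{a_{x|s}+b_{y|s}},\label{eq:M}\\
\MM_R(X;A|S)&=\min_{a,b}\ \sum_{s,x,y,r}p(s,x,y,r)\log\frac{p(s,x,y,r)}{a_{x|s}\,p(s,y,r)+b_{y|s}\,p(s,x,r)}.\label{eq:MR}
\end{align}
The objectives may be $+\infty$ for some weightings. They are lower semicontinuous on a compact set, so both minima are attained. The first quantity depends only on the table of counts that is used to score $S\cup A$. The second also looks at the columns in $R$, following the idea of Tian.

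\begin{Lemma}\label{lem:key}
For every $Z\subseteq R$,
\[
\II(X;A|S\cup Z)\leq\MM_R(X;A|S)\leq\MM(X;A|S).
\]
This holds for any distribution $p$ on finitely many states, empirical or not.
\end{Lemma}
\begin{proof}
Fix a weighting. Let $F(R)$ be the sum in~\eqref{eq:MR}, and let $F(Z)$ be the same sum with $Z$ in place of $R$. If $F(Z)$ is finite, then Jensen's inequality gives
\begin{align*}
\II(X;A|S\cup Z)-F(Z)
&=\sum_{s,x,y,z}p(s,x,y,z)\log\frac{p(s,z)\,\big(a_{x|s}\,p(s,y,z)+b_{y|s}\,p(s,x,z)\big)}{p(s,x,z)\,p(s,y,z)}\\
&\leq\log\sum_{s,x,y,z}p(s,x,y,z)\left(\frac{a_{x|s}}{p(x|s,z)}+\frac{b_{y|s}}{p(y|s,z)}\right)\\
&\leq\log\sum_{s,z}p(s,z)\Big(\sum_xa_{x|s}+\sum_yb_{y|s}\Big)=0.
\end{align*}
Hence $\II(X;A|S\cup Z)\leq F(Z)$ in all cases.

Next fix $(s,x,y,z)$, and add up the numerators and the denominators in $F(R)$ over all $r$ that agree with $z$. The totals are the numerator and the denominator of the corresponding term of $F(Z)$. By the log-sum inequality, $F(Z)\leq F(R)$.

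Finally, both $p(s,y,r)$ and $p(s,x,r)$ are at least $p(s,x,y,r)$, so $F(R)$ is at most the sum in~\eqref{eq:M}. Minimizing over weightings completes the proof.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $S$, $A$, $R$ be as above, $\Pi=S\cup A$ and $\Delta=\lambda\,(q(\Pi)-q(S))$.
\begin{enumerate}[label=(\roman*)]
\item If $N\cdot\MM(X;A|S)\leq\Delta$, then $\Pi$ and all its supersets are dominated.
\item More generally, $\Pi\cup Z$ is dominated by $S\cup Z$ for every $Z\subseteq R$ such that $N\cdot\MM_R(X;A|S)\leq q(Z)\,\Delta$. The same holds with $\MM$ in place of $\MM_R$.
\end{enumerate}
Moreover,
\begin{align}
\MM(X;A|S)&\leq\min\{\HH(X|S),\,\HH(A|S)\},\label{eq:sub1}\\
\MM_R(X;A|S)&\leq\min\{\HH(X|S)-\HH(X|\Pi\cup R),\ \HH(A|S)-\HH(A|S\cup X\cup R)\},\label{eq:sub2}
\end{align}
so (i) subsumes Lemma~\ref{lem:campos} and (ii) subsumes Lemma~\ref{lem:tian}.
\end{Theorem}
\begin{proof}
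By the definition of the score,
\[
\BIC(X|\Pi\cup Z)-\BIC(X|S\cup Z)=N\cdot\II(X;A|S\cup Z)-q(Z)\,\Delta.
\]
Lemma~\ref{lem:key} now gives (ii). Part (i) follows by letting $R$ contain all the remaining variables, because $q(Z)\geq1$. The weighting $a_{x|s}=p(x|s)$, $b=0$ gives the first term of each minimum in~\eqref{eq:sub1} and~\eqref{eq:sub2}. The weighting $a=0$, $b_{y|s}=p(y|s)$ gives the second. For Lemma~\ref{lem:tian}, take $A=\Pi\setminus S$ and $R=W\setminus\Pi$.
\end{proof}

The minimization in~\eqref{eq:M} splits into one convex program with $q(X)+q(A)$ unknowns for each observed $s$. Each has the form of a log-optimal portfolio problem, so the multiplicative iteration of Cover~\cite{cover84} can be used. Safety does not depend on convergence, because every weighting gives an upper bound on $\MM$.

We now show that $\MM$ cannot be replaced by anything smaller in Lemma~\ref{lem:key}. The maximum of $\II(X;Y|Z)$ over all $Z$ was studied, in source coding, by Li and El Gamal~\cite{li}, who call its excess over $\II(X;Y)$ the \emph{maximal interaction information}. They observe that one may restrict attention to those $Z$ given which $X$ and $Y$ determine each other. The formula below can also be deduced from their observation and the entropy splitting theorem for perfect graphs~\cite{cklms}. We give a direct proof.

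\begin{Theorem}\label{thm:exact}
We have $\MM(X;A|S)=\max_Z\II(X;A|S,Z)$, where $Z$ ranges over all finite random variables that are jointly distributed with $(S,X,A)\sim p$. The maximum is attained by some $Z^*$ such that $X$ and $A$ determine each other given $(S,Z^*)$.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:key}, no $Z$ exceeds $\MM(X;A|S)$. We construct $Z^*$ separately for each $s$ with $p(s)>0$, so we drop $s$ and write $p_{xy}=p(x,y|s)$.

Let $(a,b)$ be an optimal weighting. Put $B_{xy}=p_{xy}/(a_x+b_y)$ if $p_{xy}>0$, in which case the denominator is positive, and put $B_{xy}=0$ otherwise. Up to a common negative factor, the partial derivatives of the objective with respect to $a_x$ and $b_y$ are the sums of row $x$ and of column $y$ of $B$. By the optimality conditions on a simplex, there is a number $\nu$ such that all these sums are at most $\nu$, with equality for the rows and columns of positive weight. Multiplying by the weights and adding, we get $\nu=\sum_{x,y}B_{xy}(a_x+b_y)=1$.

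Thus $B$ is doubly substochastic. By the Birkhoff--von Neumann theorem for such matrices~\cite{marshall}, it is a convex combination $\sum_z\alpha_zP^z$ with all $\alpha_z>0$, where each $P^z$ is a $0/1$ matrix with at most one $1$ in each row and each column. A row or column of positive weight sums to one in $B$, so it contains a $1$ in every $P^z$. Therefore $\sum_{x,y}P^z_{xy}(a_x+b_y)=1$ for every $z$.

Define the joint distribution of $(X,A,Z^*)$ by
\[
Q(x,y,z)=\alpha_z\,P^z_{xy}\,(a_x+b_y).
\]
Its marginal on $(x,y)$ is $p_{xy}$, and $Q(x,y|z)=a_x+b_y$ on its support. Given $Z^*=z$, the matrix $P^z$ makes $X$ and $A$ determine each other. Hence
\[
\II(X;A|Z^*)=\HH(X,A|Z^*)=\sum_{x,y}p_{xy}\log\frac1{a_x+b_y}.\qedhere
\]
\end{proof}

For binary variables no optimization is needed. We write $\oplus$ for addition modulo 2, and $N_{sxy}$ for the number of rows with $S=s$, $X=x$ and $Y=y$.

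\begin{Corollary}\label{cor:bin}
If $X$ and $Y$ are binary, then for any $S$,
\begin{equation}\label{eq:bin}
N\cdot\MM(X;Y|S)=N\cdot\HH(X|S,X\oplus Y)=\sum_s\big(g(N_{s00},N_{s11})+g(N_{s01},N_{s10})\big).
\end{equation}
\end{Corollary}
\begin{proof}
Given $(S,Z^*)$, the pair $(X,Y)$ is confined to one diagonal of the $2\times2$ table. So $(S,Z^*)$ determines $X\oplus Y$, and Theorem~\ref{thm:exact} gives
\[
\MM(X;Y|S)=\HH(X|S,Z^*)\leq\HH(X|S,X\oplus Y)=\II(X;Y|S,X\oplus Y)\leq\MM(X;Y|S).
\]
The second equality in~\eqref{eq:bin} is the definition of conditional entropy.
\end{proof}

In the binary case we therefore have
\[
\MM(X;Y|S)=\HH(X|S)-\II(X;X\oplus Y|S)=\HH(Y|S)-\II(Y;X\oplus Y|S).
\]
So the new bound is strictly below that of Lemma~\ref{lem:campos}, unless $X\oplus Y$ is exactly independent of $X$ or of $Y$ given $S$. Once $\Pi$ has been scored, \eqref{eq:bin} can be evaluated for every $Y\in\Pi$ and $S=\Pi\setminus Y$ without another pass over the data.

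Lemma~\ref{lem:campos} needs only the two separate tables of $(S,X)$ and $(S,Y)$. It can be improved with this information too, by means of the majorization lattice, whose relation to entropy was studied by Cicalese and Vaccaro~\cite{cicalese}. Sort two probability vectors $u$ and $v$ in decreasing order and pad them with zeros to a common length. Their \emph{join} $u\vee v$ is the vector whose partial sums form the least concave majorant of the partial sums of both $u$ and $v$. It majorizes $u$ and $v$, and it is majorized by any vector that does so. Recall that a vector has no more entropy than one that it majorizes.

\begin{Corollary}\label{cor:join}
Let $u_s$ and $v_s$ be the distributions of $X$ and of $Y$ given $S=s$. Then
\[
\MM(X;Y|S)\leq\sum_sp(s)\,\HH(u_s\vee v_s)\leq\sum_sp(s)\min\{\HH(u_s),\HH(v_s)\}\leq\min\{\HH(X|S),\HH(Y|S)\}.
\]
The first inequality is an equality for some distribution with the given marginals on $(S,X)$ and $(S,Y)$.
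\end{Corollary}
\begin{proof}
Only the first inequality and its attainment need proof. Fix $s$ and drop it from the notation. Given $Z^*=z$, the variables $X$ and $Y$ have the same sorted probability vector $\rho_z$. Let $\rho=\sum_z\alpha_z\rho_z$. Any $j$ states of $X$, or of $Y$, have total probability at most the sum of the first $j$ entries of $\rho$. So $\rho$ majorizes $u\vee v$, and $\sum_z\alpha_z\HH(\rho_z)\leq\HH(\rho)\leq\HH(u\vee v)$.

For attainment, both $u$ and $v$ are convex combinations of permutations of $u\vee v$~\cite{marshall}. Draw $K$ from $u\vee v$ and, independently of $K$, draw permutations $\sigma$ and $\tau$ according to those combinations. Then $X=\sigma(K)$ and $Y=\tau(K)$ have the required marginals, and $\II(X;Y|\sigma,\tau)=\HH(u\vee v)$.
\end{proof}

We turn to bounds on the number of parents. The first one needs only the tables of pairs of variables. By~\eqref{eq:sub1}, it is never larger than~\eqref{eq:olddeg}.

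\begin{Corollary}\label{cor:deg}
Every set in $L_X$ that contains $Y$ has at most
\[
k_Y=\left\lceil\log\frac{N\cdot\MM(X;Y|\emptyset)}{\lambda\,(q(Y)-1)}\right\rceil^+
\]
elements. In particular, $L_X$ can contain a set of size $k$ only if $k_Y\geq k$ for at least $k$ variables $Y$.
\end{Corollary}
\begin{proof}
Let $Y\in\Pi\in L_X$. Theorem~\ref{thm:main}(ii) with $S=\emptyset$, $A=Y$ and $Z=\Pi\setminus Y$ gives $N\cdot\MM(X;Y|\emptyset)>2^{|\Pi|-1}\lambda\,(q(Y)-1)$.
\end{proof}

Table~\ref{t:ex} gives a numerical example with two independent binary variables. The gain grows as the data become sparser. If $X$ and $Y$ are independent and each equals one with frequency $\varepsilon\to0$, then~\eqref{eq:bin} gives $\MM(X;Y|\emptyset)=(2+o(1))\varepsilon$, whereas both entropies exceed $\varepsilon\log(1/\varepsilon)$.

\begin{table}[ht]
\centering
\caption{Binary $X$ and $Y$ with counts $N_{00}=961$, $N_{01}=N_{10}=31$ and $N_{11}=1$, so that $N=1024$ and $\lambda=5$.}\label{t:ex}
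\begin{tabular}{lcc}
\toprule
& Bound on the gain from $Y$ & Largest parent set containing $Y$\\
\midrule
Lemma~\ref{lem:campos} & $g(992,32)\approx205.4$ & 6\\
Theorem~\ref{thm:main} & $g(961,1)+g(31,31)\approx73.4$ & 4\\
\bottomrule
\end{tabular}
\end{table}

Our second bound uses only counts of single variables, as~\eqref{eq:olddeg} does. To prove that it is tight, we need a way to certify membership in $L_X$.

\begin{Lemma}\label{lem:cert}
If $\HH(X|T)=0$ and $N\cdot\HH(X|T\setminus V)\geq\lambda\,q(T)$ for every $V\in T$, then $T\in L_X$.
\end{Lemma}
\begin{proof}
A proper subset $S$ of $T$ lies in some $T\setminus V$. Its penalty is positive, so $\BIC(X|S)<-N\cdot\HH(X|T\setminus V)\leq-\lambda\,q(T)=\BIC(X|T)$.
\end{proof}

\begin{Theorem}\label{thm:sparse}
Let $N\geq4$ and $t\geq2$. Suppose that every variable is binary and equals one in at most $t$ rows. Then the size $k$ of any set in $L_X$ satisfies $k2^k<40\,t$, and hence
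\[
k\leq\log t-\log\log t+O(1).
\]
Conversely, if $k\geq2$ and $k2^k\leq t\leq\sqrt N$, then there are such data for which $L_X$ contains a set of size $k$.
\end{Theorem}
\begin{proof}
Let $\Pi\in L_X$ have $k\geq1$ elements. For each $Y\in\Pi$, Theorem~\ref{thm:main} gives $N\cdot\MM(X;Y|\Pi\setminus Y)>\lambda2^{k-1}$. Adding these inequalities and using~\eqref{eq:bin},
\begin{equation}\label{eq:sum}
\frac{k2^k\log N}{4}<\sum_{Y\in\Pi}\ \sum_{s\in\Omega_{\Pi\setminus Y}}\big(g(N_{s00},N_{s11})+g(N_{s01},N_{s10})\big).
\end{equation}
We bound the right-hand side in three parts.

First, $g(N_{s01},N_{s10})\leq N_{s01}+N_{s10}$. These counts involve only rows with $Y=1$ or $X=1$, so such terms total at most $2kt$.

Second, consider the $k$ terms $g(N_{s00},N_{s11})$ in which $s$ is all zeros. For different $Y$, the counts $N_{s11}$ refer to disjoint sets of rows with $X=1$. By~\eqref{eq:g1}, these terms total at most
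\[
g(kN,t)\leq t\log(1+kN/t)+t\log e\leq t\log N+t\log(k+1)+t\log e\leq t\log N+2.5\,kt.
\]

Third, suppose that $s$ contains $j\geq1$ ones. By~\eqref{eq:g2} with $\eta=j/k$,
\[
g(N_{s00},N_{s11})\leq\Big(\frac jk\,N_{s00}+\frac kj\,N_{s11}\Big)\log e.
\]
We charge this amount to the rows being counted. A row with $X=0$ and $j$ ones in $\Pi$ is counted for $k-j$ choices of $Y$, so it is charged at most $j\log e$. The columns of $\Pi$ hold at most $kt$ ones, so all these rows together are charged at most $kt\log e$. A row with $X=1$ and $j+1$ ones in $\Pi$ is counted for $j+1$ choices of $Y$, so it is charged at most $2k\log e$, and there are at most $t$ such rows. The third part is thus at most $3kt\log e\leq4.5\,kt$.

Now~\eqref{eq:sum} yields $k2^k<4t+36\,kt/\log N$. Since $\Pi$ scores higher than the empty set, $\lambda(2^k-1)<N$. As $\lambda\geq1$, this gives $2^k\leq N$, that is, $k\leq\log N$. Hence $k2^k<40\,t$.

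For the converse, take a set $\Pi$ of $k$ variables. For each $Y\in\Pi$, create $2^k$ rows in which only $X$ and $Y$ equal one, and let all other rows be zero. Then $\HH(X|\Pi)=0$. Since $N-k2^k\geq N/2$ and $2^k\leq\sqrt N/2$,
\[
N\cdot\HH(X|\Pi\setminus Y)=g(N-k2^k,2^k)\geq2^k\log\frac{N-k2^k}{2^k}\geq2^k\log\sqrt N=\lambda\,q(\Pi),
\]
and Lemma~\ref{lem:cert} applies.
\end{proof}

For comparison, suppose that $X$ and some other variable each have $t\leq\sqrt N$ ones. Both entropies are then at least $(t/N)\log(N/t)\geq t\lambda/N$, so the bound~\eqref{eq:olddeg} is at least $\log t$. It is therefore too large by at least $\log\log t-O(1)$. We have not tried to optimize the constant 40.

\section{Comparison with other rules}\label{s:comp}

We first measure how much work the new rule can save. The known bounds on the number of parents limit the enumeration to $n^{O(\log N)}$ sets. In the next example the previous rules need a number of steps of this order, however they are combined and in whatever order the sets are visited.

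\begin{Theorem}\label{thm:sep}
For all large $m$ there are binary data on $X,Y_1,\ldots,Y_m$, with $N=m^2+2m$ rows, that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:main}(i) applies to every parent set of size three, so $L_X$ is obtained from $O(m^3)$ tables of counts.
\item Suppose that a procedure handles every parent set of $X$ either by scoring it or by discarding it in an application of Lemma~\ref{lem:tian} or Lemma~\ref{lem:campos}. Then it performs at least $m^{(1/4-o(1))\log m}$ scorings and applications in total.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $e_i$ be the $i$th unit vector of length $m$. The data are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Number of rows & $X$ & $(Y_1,\ldots,Y_m)$\\
\midrule
one for each $i$ & 1 & $e_i$\\
$m$ & 0 & $(0,\ldots,0)$\\
$m$ for each $i$ & 0 & $(1,\ldots,1)-e_i$\\
\bottomrule
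\end{tabular}
\end{center}
Note that $\log m\leq\lambda\leq\log(m+1)$.

(i) By symmetry, take $S=\{Y_1,Y_2\}$ and $Y=Y_3$. For $s=(0,0)$ we have $N_{s00}=m$, $N_{s11}=1$ and $N_{s01}=0$. For $s=(0,1)$ and $s=(1,0)$, the only non-zero counts are $N_{s01}=m$ and $N_{s10}=1$. For $s=(1,1)$, the child is constant. By~\eqref{eq:bin}, for large $m$,
\[
N\cdot\MM(X;Y|S)=3\,g(m,1)\leq3\log(e(m+1))\leq4\lambda=\Delta.
\]

(ii) Let $W$ be a parent set with $|W|\geq3$. Rows of the first kind have at most one 1 in $W$, and rows of the third kind have at least two. So $X$ varies only within the all-zero configuration of $W$, and
\begin{equation}\label{eq:sepH}
N\cdot\HH(X|W)=g(m,m-|W|).
\end{equation}
Let $k=\lfloor\frac12\log m\rfloor$, which lies between $3$ and $m/2$ for large $m$. Consider an application of one of the two lemmas that discards a set $T$ of size $k$. Then $S\subsetneq\Pi\subseteq T$, so the right-hand side of its test is at most $\lambda2^k\leq\lambda\sqrt m<m$.

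The lemma cannot be Lemma~\ref{lem:campos}. Indeed, $N\cdot\HH(X|S)\geq g(m,m-k)\geq m$ by~\eqref{eq:sepH}. Also, among the rows in which all of $T\setminus Y$ equal one, $m$ have $Y=0$ and $m(m-k)$ have $Y=1$. Hence $N\cdot\HH(Y|S)\geq N\cdot\HH(Y|T\setminus Y)\geq2m$.

So it is Lemma~\ref{lem:tian}, with some $W\supseteq T$. The derivative of $g(m,v)$ in $v$ is $\log(1+m/v)$, which is at least 1 for $0<v\leq m$. Therefore
\[
\lambda\sqrt m\geq N\cdot\big(\HH(X|S)-\HH(X|W)\big)\geq g(m,m-k)-g(m,m-|W|)\geq|W|-k.
\]
Thus $|W|\leq w$, where $w=k+\lfloor\lambda\sqrt m\rfloor=m^{1/2+o(1)}$. It follows that each scoring or application handles at most $\binom wk$ sets of size $k$. Their number is at least $\binom mk/\binom wk\geq(m/w)^k=m^{(1/4-o(1))\log m}$.
\end{proof}

The bounds on the number of parents recalled in Section~\ref{s:old} do not help on these data, since they exceed the value of $k$ used in the proof.

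Could yet another rule improve on ours in the same way? Theorem~\ref{thm:exact} does not settle this. The variable $Z^*$ may have many states and so incur a large penalty, it need not be realizable as a column of $N$ rows, and different parents may call for different variables $Z^*$. The next theorem deals with all three points. For a non-empty parent set $\Pi$, define
\[
\mu(\Pi)=\min\Big\{\HH(X|\Pi),\ \min_{Y\in\Pi}\MM(X;Y|\Pi\setminus Y)\Big\}.
\]
This quantity depends only on the table of counts of $X\cup\Pi$.

\begin{Theorem}\label{thm:opt}
Let $\Pi\neq\emptyset$, and let every variable in $X\cup\Pi$ have at most $d$ states. Put $c_2=2$, and $c_d=d^5/2$ for $d\geq3$.
\begin{enumerate}[label=(\roman*)]
\item Every $T\supsetneq\Pi$ with $\lambda\,q(T)\geq2N\mu(\Pi)$ is dominated by $T\setminus V$ for some $V\in T$. If $N\mu(\Pi)\leq\lambda\,q(\Pi)$, this covers all proper supersets of $\Pi$.
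\item If $N\mu(\Pi)\geq c_d\,\lambda\,q(\Pi)$, then one column $Z$ can be added to the data so that $\Pi\cup Z\in L_X$.
\item If $d=2$ and $N\mu(\Pi)>\lambda\,q(\Pi)$, then one binary column $Z$ can be added so that $T=\Pi\cup Z$ scores higher than $T\setminus V$ for every $V\in T$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Deleting any element of $T$ lowers the penalty by at least $\lambda\,q(T)/2\geq N\mu(\Pi)$. It remains to find $V\in T$ with $\II(X;V|T\setminus V)\leq\mu(\Pi)$. If $\mu(\Pi)=\HH(X|\Pi)$, any $V\in T\setminus\Pi$ will do. Otherwise $\mu(\Pi)=\MM(X;Y|\Pi\setminus Y)$ for some $Y\in\Pi$, and $V=Y$ works by Lemma~\ref{lem:key}.

(ii) and (iii) for $d=2$. Let $Z$ be the sum modulo 2 of $X$ and all the variables in $\Pi$, and let $T=\Pi\cup Z$. Then $\HH(X|T)=0$ and $q(T)=2q(\Pi)$. Given $\Pi\setminus Y$, knowing $Z$ is the same as knowing $X\oplus Y$. By Corollary~\ref{cor:bin}, $\HH(X|T\setminus Y)=\MM(X;Y|\Pi\setminus Y)$ for all $Y\in\Pi$ simultaneously. Also $\HH(X|T\setminus Z)=\HH(X|\Pi)$. So $\HH(X|T\setminus V)\geq\mu(\Pi)$ for every $V\in T$, and (ii) follows from Lemma~\ref{lem:cert}. Part (iii) follows from
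\[
\BIC(X|T)-\BIC(X|T\setminus V)=N\cdot\HH(X|T\setminus V)-\lambda\,q(\Pi).
\]

(ii) for $d\geq3$. Fix $Y\in\Pi$ and let $S=\Pi\setminus Y$. Call two cells of $\Omega_X\times\Omega_Y$ \emph{opposite} if they differ in both coordinates. There are at most $\kappa=d^2(d-1)^2/2$ unordered pairs of opposite cells. We claim that
\begin{equation}\label{eq:pairs}
\MM(X;Y|S)\leq\sum_{\{c,c'\}\text{ opposite}}\ \sum_sg\big(p(s,c),p(s,c')\big).
\end{equation}
For non-negative numbers $v_1,v_2,\ldots$ with sum $v$, telescoping and the second inequality in~\eqref{eq:g1} give
\[
\sum_jv_j\log\frac v{v_j}=\sum_jg(v_j,\,v_1+\cdots+v_{j-1})\leq\sum_{i<j}g(v_i,v_j).
\]
Let $Q$ be the joint distribution of $(S,X,Y,Z^*)$ from Theorem~\ref{thm:exact}. Apply the last inequality to the numbers $Q(s,c,z)$ for fixed $s$ and $z$. The cells $c$ with $Q(s,c,z)>0$ are pairwise opposite, so
\[
\MM(X;Y|S)=\HH(X,Y|S,Z^*)\leq\sum_{\{c,c'\}\text{ opposite}}\ \sum_{s,z}g\big(Q(s,c,z),Q(s,c',z)\big).
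\]
Summing over $z$ with the first inequality in~\eqref{eq:g1} proves~\eqref{eq:pairs}.

Hence there are opposite cells $(x_Y,y_Y)$ and $(x'_Y,y'_Y)$ such that
\[
\sum_sg\big(p(s,x_Y,y_Y),\,p(s,x'_Y,y'_Y)\big)\geq\MM(X;Y|S)/\kappa.
\]
Label the states of $X$ with distinct numbers from $\{0,\ldots,d-1\}$. Define $f_Y(y_Y)=x_Y$, $f_Y(y'_Y)=x'_Y$, and $f_Y(y)=d$ for every other state $y$. Having done so for every $Y\in\Pi$, let
\[
Z=X-\sum_{Y\in\Pi}f_Y(Y)\pmod{d+1},\qquad T=\Pi\cup Z.
\]
Then $\HH(X|T)=0$ and $q(T)\leq(d+1)\,q(\Pi)$. Given $S=\Pi\setminus Y$, knowing $Z$ is the same as knowing $X-f_Y(Y)$ modulo $d+1$. This residue is zero exactly on the two chosen cells. Keeping only the terms of $\HH(X|S,Z)$ in which it is zero, we obtain
\[
\HH(X|T\setminus Y)\geq\sum_sg\big(p(s,x_Y,y_Y),\,p(s,x'_Y,y'_Y)\big)\geq\mu(\Pi)/\kappa.
\]
Also $\HH(X|T\setminus Z)\geq\mu(\Pi)$. Since $(d+1)\kappa\leq c_d$, the hypothesis gives $N\cdot\HH(X|T\setminus V)\geq\lambda\,q(T)$ for every $V\in T$, and Lemma~\ref{lem:cert} applies.
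\end{proof}

Consider any rule that reads only the table of counts of $X\cup\Pi$ and declares that all proper supersets of $\Pi$ are dominated. It must be right whatever the other columns contain. By (ii), it can do so only when $N\mu(\Pi)<c_d\,\lambda\,q(\Pi)$. In that case (i) discards every superset with at least $1+\log c_d$ additional parents. Our rule therefore visits at most one more layer of supersets on binary data, and $O(\log d)$ more layers in general. By (iii), its threshold is exactly the best possible on binary data among rules that delete a single parent. Lemma~\ref{lem:campos} has no such guarantee: on the data of Theorem~\ref{thm:sep} it stops $\Omega(\log N)$ layers too late.

\section{Conclusions}\label{s:conc}

We have strengthened the entropy-based rule of~\cite{campos18} by replacing the minimum of two entropies with the exact worst-case contribution of a parent. The new rule also covers Tian's bound, has a closed form for binary variables, and gives a tight bound on the size of candidate parent sets for sparse binary data. Thus a further general bound for BIC does exist. At the same time, Theorem~\ref{thm:opt} shows that a precise form of the conjecture in~\cite{campos18} holds once the new rule is included.

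Our comparisons are analytical, and we have not measured the savings on benchmark data. The optimality statements concern the list $L_X$ and rules that read one table of counts. Rules that inspect other columns, as $\MM_R$ does, or that exploit acyclicity, may prune more. We also leave open the best constants $c_d$ in Theorem~\ref{thm:opt}.

\end{document}
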